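\documentclass[12pt]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Random tessellation forests on curved and fractal inputs]{Minimax Rates for Random Tessellation Forests on Curved and Fractal Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
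\subjclass[2020]{Primary 60D05; Secondary 62G08, 28A75}

\begin{abstract}
Forests built from STIT or Poisson hyperplane tessellations are known to attain minimax rates for H\"older smoothness $s\in(1,2]$, away from the boundary, when the input has a positive Lipschitz density on a convex subset of a linear subspace. We determine how far this linear structure can be relaxed. For an Ahlfors regular input of any real dimension $d$, the forest is minimax for some $s>1$ if and only if $d$ is an integer and the input distribution locally approaches uniform measures on $d$-planes at a polynomial rate. Flatness of order $s-1$ is sufficient at smoothness $s$. Conversely, minimaxity at smoothness $s$ forces the support to be $C^{1,\alpha}$-rectifiable for every $\alpha<s-1$. If $d$ is not an integer, the best risk over all lifetimes and forest sizes is of order $n^{-2/(d+2)}$, the rate of one tree. The results hold for every directional distribution, and in particular for Mondrian forests. The lower bounds come from an optimal transport inequality for the barycenters of the cells.
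\end{abstract}

\maketitle

\section{Introduction}

A random forest \cite{Breiman} averages many randomized regression trees. A basic question is when this averaging improves the rate of convergence. It can be studied precisely for purely random forests, whose partitions do not depend on the data \cite{AG}. Mourtada, Ga\"iffas and Scornet \cite{MGS} showed that a Mondrian tree \cite{LRT} is minimax up to H\"older smoothness one, while a large Mondrian forest is minimax up to smoothness two in the interior of the unit cube. O'Reilly and Tran \cite{OT} extended both statements to STIT and Poisson hyperplane forests with arbitrary split directions. They also replaced the ambient dimension $D$ by the dimension $d$ of a linear subspace containing the input. Their theorem for smoothness $s\in(1,2]$ assumes a positive Lipschitz density on a convex subset of that subspace, and they ask for optimal rates under more general notions of low dimensionality.

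Later work on these models treats inference and debiasing under a positive H\"older density on the cube \cite{CKU}, multi-index models \cite{OR}, pointwise guarantees \cite{BPS}, and covariate shift \cite{CO}. Other estimators are known to adapt to nonlinear supports, for example local polynomials on manifolds \cite{BL} and random projection trees for Lipschitz regression on sets of small Assouad dimension \cite{Kpotufe}. Up to smoothness one, the argument of \cite{OT} also carries over to such supports, since it uses only the diameter and the number of the cells. Above smoothness one, it relies on a cancellation that comes from translation invariance along the subspace.

This paper identifies the inputs for which that cancellation survives. We do not change the estimator. Our first main result (Theorem \ref{t:upper}) bounds the risk in terms of the distance, in small balls, between the input distribution and a uniform measure on a $d$-plane. If this distance is $O(r^\beta)$ in root mean square at radius $r$, the forest attains the $d$-dimensional minimax rate for smoothness $1+\beta$. The conditional and unconditional rates of \cite{OT} are both special cases, and the theorem also covers curved supports, corners and crossings.

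Our second main result (Theorem \ref{t:lower}) is a lower bound for every lifetime and every number of trees. It shows that a forest cannot use more smoothness than the support of the input has. Minimaxity at smoothness $1+\beta$ forces the support to be covered, up to a null set, by countably many $C^{1,\alpha}$ manifolds for each $\alpha<\beta$. On a regular input of non-integer dimension, averaging improves the optimally tuned worst-case risk by at most a constant factor. Our third main result (Theorem \ref{t:iff}) is a characterization: a regular input admits a minimax forest at some smoothness above one if and only if it is flat of some positive order. We know of no earlier necessary condition of this kind for random forests.

All three results concern the \emph{drift}, the expected displacement from a point to the barycenter of its cell. The drift plays the role of a mean curvature vector, and our lower bound is in the spirit of Allard's rectifiability theorem \cite{Allard}. Barycenters of balls have been linked to rectifiability in \cite{MP,Villa}. Here the normalization by the random mass of a cell makes the problem nonlinear, and we use the reversibility of resampling within a cell. We then test the drift against a monotone transport, an idea borrowed from Serre's inequality for positive tensors \cite{Serre} and from transport proofs of the Michael--Simon inequality \cite{BE}.

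\subsection*{Organization}
Section \ref{s:prelim} introduces the tessellations and the notions of dimension and flatness. Section \ref{s:cells} bounds the drift from above and below. The main results are stated in Section \ref{s:main} and proved in Section \ref{s:proofs}. Section \ref{s:discussion} describes what remains open.

\section{Preliminaries}\label{s:prelim}

We write $B(x,r)$ for an open ball in $\RR^D$ and $A^\delta$ for the closed $\delta$-neighborhood of a set $A$. A $j$-plane is an affine subspace of dimension $j$.

\subsection{STIT and Poisson Hyperplane Tessellations}
Fix an even probability measure $\phi$ on $\mathbb S^{D-1}$ whose support spans $\RR^D$. Give the hyperplanes $\{x:u\cdot x=v\}$ the measure $\phi(\mathrm du)\dd v$. A Poisson process with $\lambda$ times this intensity cuts $\RR^D$ into a Poisson hyperplane tessellation. If instead each existing cell is cut independently, at the rate this measure assigns to the hyperplanes hitting it, the result at time $\lambda$ is the STIT tessellation with lifetime $\lambda$ \cite{NW}. Coordinate directions give the Mondrian process. See \cite{SW} for background.

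Let $\Pc$ be either tessellation with $\lambda=1$. It is stationary, and the tessellation with parameter $\lambda$ has the law of $t\Pc$, where throughout
\[t:=1/\lambda .\]
A fixed point $x$ lies almost surely in the interior of a cell $Z^t_x$ of $t\Pc$, and $Z_x^t\stackrel{d}{=}x+tZ_0$, where $Z_0:=Z_0^1$. By Fubini's theorem, a fixed finite measure almost surely gives no mass to the cell boundaries. Put
\[\Delta:=\diam Z_0,\qquad \varrho:=\dist(0,\partial Z_0).\]
We use two known facts. All moments of $\Delta$ are finite (\cite{HS}; see \cite[Section 3.1]{OT}). The two models have the same typical cell \cite[Corollary 1]{ST}, so they give the same value to $\EE\sum_{C\in\Pc}F(C)$ for every measurable $F\ge0$, and the same law to $Z_0$.

\subsection{Dimension and Flatness}
Let $\mu$ be a compactly supported probability measure on $\RR^D$.

\begin{definition}
For a real number $d\in(0,D]$, the measure $\mu$ is (Ahlfors) \emph{$d$-regular} if for some $K\geq1$,
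\begin{equation}\label{e:regular}
K^{-1}r^d\le\mu(B(x,r))\le Kr^d,\qquad x\in\supp\mu,\quad 0<r\le1.
\end{equation}
\end{definition}

In this case every ball of radius $r\le 1$ has mass $O(r^d)$, and $O(r^{-d})$ such balls cover the support. The next coefficient is a L\'evy--Prokhorov version of Tolsa's $\alpha$-number \cite{Tolsa}.

\begin{definition}\label{d:flat}
Let $d$ be an integer and $x\in\supp\mu$. Let $a(x,r)$ be the infimum of those $\ee\in(0,1]$ for which there are a $d$-plane $T\ni x$ and a number $\theta>0$ such that $\nu:=\theta\vol_d|_T$ satisfies
\begin{equation}\label{e:prokhorov}
\mu(A)\le\nu(A^{\ee r})+\ee\theta r^d\quad\text{and}\quad\nu(A)\le\mu(A^{\ee r})+\ee\theta r^d
\end{equation}
for all compact $A\subset B(x,r)$. Set $a(x,r)=1$ if there is no such $\ee$. We call $\mu$ \emph{flat of order} $\gamma\in(0,1]$ on a Borel set $U$ if for some $A_0<\infty$,
\begin{equation}\label{e:flat}
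\int_Ua(x,r)^2\,\mu(\mathrm dx)\le A_0^2r^{2\gamma},\qquad r>0.
\end{equation}
If $U$ is not mentioned, it is $\RR^D$.
\end{definition}

\begin{example}\label{ex:convex}
Suppose $\mu$ has a positive Lipschitz density on a convex body in a $d$-dimensional subspace, as in \cite{OT}. Then $\mu$ is $d$-regular, and $a(x,r)=O(r)$ whenever $B(x,r)$ misses the relative boundary. The remaining points have mass $O(r)$. So $\mu$ is flat of order $1/2$, and flat of order $1$ on any set at positive distance from the boundary.
\end{example}

\begin{example}\label{ex:manifold}
Suppose $\mu$ has a positive $\gamma$-H\"older density on a compact $d$-dimensional $C^{1,\gamma}$ submanifold without boundary. In $B(x,2r)$, projection onto the tangent plane at $x$ moves points by $O(r^{1+\gamma})$ and produces a density $\theta(1+O(r^\gamma))$. Hence $\mu$ is flat of order $\gamma$. A finite mixture of such measures is flat of order $\min\{\gamma,\kappa/2\}$ if the points within distance $r$ of two components have mass $O(r^\kappa)$. For instance, two smooth closed surfaces crossing transversally in $\RR^4$ give order $1$. In the same way, the surface measure of a convex polytope is flat of order $1/2$.
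\end{example}

For the lower bounds we use the $L^1$ version of Jones' $\beta$-numbers \cite{Jones,DS}, which we denote by $w$. For $d$-regular $\mu$ and $x\in\supp\mu$, let $\mu_{x,r}$ be $\mu$ conditioned on $B(x,r)$. Put $k:=\lfloor d\rfloor+1$ and
\[
w(x,r):=\inf_{T}\frac1r\int\dist(y,T)\,\mu_{x,r}(\mathrm dy),\qquad J(r):=\Big(\int w(x,r)^{1/k}\mu(\mathrm dx)\Big)^{k},
\]
where the infimum is over $\lfloor d\rfloor$-planes. Both quantities lie in $[0,1]$. If $T$ is a $j$-plane with $j<d$ and $r\le1$, then $T^{\ee r}\cap B(x,r)$ is covered by $O(\ee^{-j})$ balls of radius $\ee r$, so $\mu_{x,r}(T^{\ee r})=O(\ee^{d-j})$. Taking $\ee$ small gives
\begin{equation}\label{e:spread}
\int\dist(y,T)\,\mu_{x,r}(\mathrm dy)\ge cr,\qquad c=c(D,d,K)>0.
\end{equation}
In particular, $J\ge c$ on $(0,1]$ when $d$ is not an integer.

\section{Barycenters of STIT and Poisson Hyperplane Cells}\label{s:cells}

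In this section, the constants implicit in $\lesssim$ depend only on $D$, $\phi$, $d$, the order of a moment, and $K$ when \eqref{e:regular} is assumed.

\begin{lemma}\label{l:cells}
For every $\ell\ge0$, $\delta>0$ and nonzero linear subspace $T$:
\begin{enumerate}
\item[(i)] $\EE\sum_{C\in\Pc:\,C\cap B(0,1)\ne\emptyset}(1+\diam C)^\ell\lesssim1$;
\item[(ii)] $\EE[(1+\Delta)^\ell1_{\{\varrho\le\delta\}}]\lesssim\delta$;
\item[(iii)] $\EE[(1+\Delta)^\ell/\vol(Z_0\cap T)]\lesssim1$, where the volume is taken in $T$.
\end{enumerate}
Moreover, there is $\Lambda<\infty$ with
\begin{equation}\label{e:round}
\PP\big(B(0,2)\subset Z_0\subset B(0,\Lambda)\big)>0.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat Poisson hyperplanes. The number $N$ of hyperplanes hitting $B(0,1)$ is Poisson with mean $2$. The zero cell $Z'$ of the other hyperplanes is independent of those hitting the ball. It has the law of $Z_0$ given $N=0$, so its diameter has all moments. At most $2^N$ cells meet $B(0,1)$, and all of them lie in $Z'$. This proves (i). For $\delta<1$, the event $\{\varrho\le\delta\}$ has probability at most $2\delta$ and is independent of $Z'\supset Z_0$. This proves (ii), the case $\delta\ge1$ being trivial. The integral of $(1+\diam Z^1_x)^\ell/\vol(Z^1_x\cap T)$ over $x\in T\cap B(0,1)$ is at most the sum in (i), so stationarity gives (iii). Finally, $\PP(B(0,2)\subset Z_0)=e^{-4}$ and $Z_0$ is bounded.
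\end{proof}

The next lemma refines the symmetry argument of \cite[Section 5.3]{OT}.

\begin{lemma}\label{l:swap}
Let $T$ be a nonzero linear subspace and, given $Z_0$, let $H$ be uniform in $Z_0\cap T$. Then $(H,Z_0)\stackrel d=(-H,Z_0-H)$.
\end{lemma}

\begin{proof}
For a measurable $F\ge0$ and a unit cube $Q\subset T$, consider
\[
\EE\sum_{C}\frac1{\vol(C\cap T)}\int_{C\cap T}\int_{C\cap T}1_Q(x)F(y-x,C-x)\dd x\dd y,
\]
where the sum is over the cells whose interior meets $T$. Viewing $C$ as the cell of $x$, this equals $\EE F(H,Z_0)$. Viewing $C$ as the cell of $y$, it equals $\int_T\EE[1_Q(y+H)F(-H,Z_0-H)]\dd y=\EE F(-H,Z_0-H)$.
\end{proof}

For a finite measure $\mu$, let $m_\mu(C):=\mu(C)^{-1}\int_Cy\,\mu(\mathrm dy)$. The \emph{drift} of $\mu$ is
\[
b_t(x):=\EE[m_\mu(Z_x^t)]-x,\qquad x\in\supp\mu.
\]
Always $|b_t|\le t\,\EE\Delta$. Neither $b_t$ nor $a(x,r)$ changes when $\mu$ is multiplied by a positive constant.

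\subsection{Upper bound on the drift}

\begin{lemma}\label{l:driftupper}
For integer $d$, every $x\in\supp\mu$ and every $t>0$,
\[|b_t(x)|\lesssim t\sum_{j\ge0}4^{-j}a(x,2^jt).\]
\end{lemma}

\begin{proof}
By translating and scaling, assume $x=0$ and $t=1$, and write $Z=Z_0$. Let $\Omega_0:=\{\Delta\le1\}$ and $\Omega_j:=\{2^{j-1}<\Delta\le2^j\}$ for $j\geq 1$. Fix $j$ and put $r=2^j$. It is enough to prove
\begin{equation}\label{e:onescale}
|\EE[1_{\Omega_j}m_\mu(Z)]|\lesssim r^{-2}a(0,r).
\end{equation}
If $a(0,r)=1$, this follows from the moments of $\Delta$. Otherwise take $\ee,T,\theta,\nu$ satisfying \eqref{e:prokhorov}, and divide $\mu$ and $\nu$ by $\theta$ so that $\theta=1$. Since the diameter is translation invariant, Lemma \ref{l:swap} gives
\begin{equation}\label{e:cancel}
\EE[1_{\Omega_j}m_\nu(Z)]=\EE[1_{\Omega_j}H]=0.
\end{equation}

We compare the two barycenters on $\Omega_j$, where $Z\subset B(0,r)$. Put $\delta=\ee r$ and $Z^{-\delta}:=\{y:\{y\}^\delta\subset Z\}$. Let $v_-,v,v_+$ be the $\nu$-measures of $Z^{-\delta},Z,Z^\delta$. For a unit vector $e$, let $S_u:=\{y:e\cdot y\ge u\}$. Applying \eqref{e:prokhorov} to $Z$ and to $Z^{-\delta}\cap S_{u+\delta}$ gives
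\[
\mu(Z)\le v_++\ee r^d,\qquad\mu(Z\cap S_u)\ge\nu(Z\cap S_{u+\delta})-(v-v_-)-\ee r^d.
\]
Consequently
\[
\frac{\mu(Z\cap S_u)}{\mu(Z)}\ge\frac{\nu(Z\cap S_{u+\delta})}{\nu(Z)}-\eta,\qquad\eta:=1-\frac{v_-}{v_+}+\frac{2\ee r^d}v.
\]
Integrating over $u\in[-r,r]$ yields $e\cdot m_\mu(Z)\ge e\cdot m_\nu(Z)-\delta-2r\eta$. As $e$ is arbitrary,
\[|m_\mu(Z)-m_\nu(Z)|\le\delta+2r\eta.\]

By convexity, $\frac12(Z^{-\delta}+Z^\delta)\subset Z$. The Brunn--Minkowski inequality in $T$ then gives $v_-v_+\le v^2$, and so $1-v_-/v_+\le2(1-v_-/v)$. By Lemma \ref{l:swap},
\[
\EE[1_{\Omega_j}(1-v_-/v)]=\PP(\Omega_j,\ \dist(H,\partial Z)<\delta)=\PP(\Omega_j,\ \varrho<\delta).
\]
Since $1+\Delta\ge r/2$ on $\Omega_j$, Lemma \ref{l:cells} with $\ell=D+4$ shows that
\[\EE[1_{\Omega_j}(\delta+2r\eta)]\lesssim\ee(r+r^2+r^{d+1})r^{-D-4}\lesssim\ee r^{-2}.\]
Together with \eqref{e:cancel}, this proves \eqref{e:onescale} on taking the infimum over $\ee$.
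\end{proof}

\subsection{Lower bound on the drift}

Let $\mu$ be $d$-regular. Draw $X\sim\mu$ independently of the tessellation, and then draw $X'$ from $\mu$ conditioned on $Z^t_X$. Given the tessellation and their common cell, $X$ and $X'$ are i.i.d. So the pair is exchangeable, and
\[\EE[X'-X\mid X]=b_t(X),\qquad\EE[|X'-X|^2\mid X]\lesssim t^2.\]
By \eqref{e:regular} and \eqref{e:round}, its density with respect to $\mu\otimes\mu$ satisfies
\begin{equation}\label{e:kernel}
\EE\bigg[\frac{1_{\{x'\in Z_x^t\}}}{\mu(Z_x^t)}\bigg]\gtrsim\tau^{-d}1_{\{|x-x'|<2\tau\}},\qquad\tau:=\min\{t,1\}.
\end{equation}

\begin{lemma}\label{l:driftlower}
If $\mu$ is $d$-regular and $0<t\le1$, then
\[J(t)\lesssim t+\frac1t\int|b_t|\dd\mu.\]
\end{lemma}

\begin{proof}
If $d=D$ then $J=0$, so assume $k\le D$. Fix $r\in[t,1]$ and $y\in\supp\mu$, and put $Q=B(y,3r)$.

Take an optimal coupling, for the quadratic cost, of $\mu_{y,3r}$ and the uniform law on $B(0,1)$. Write it as $\mu_{y,3r}(\mathrm dx)\pi(x,\mathrm du)$. Its support is cyclically monotone, so by Rockafellar's theorem it lies in the subdifferential of a convex function $\varphi$ \cite[Chapter 2]{Villani}. The construction gives $\varphi$ as a supremum of affine functions with slopes of norm at most one, so $\varphi$ is finite and Lipschitz. Thus, for almost every pair $(x,u)$,
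\[
G(x';x,u):=\varphi(x')-\varphi(x)-u\cdot(x'-x)\ge0\qquad\text{for all }x'\in\RR^D.
\]
Let $\bar u(x):=\int u\,\pi(x,\mathrm du)$. Choose a $1/r$-Lipschitz function $\chi$ with $1_{B(y,2r)}\le\chi\le1_Q$, and set
\[I:=\EE[\chi(X)\chi(X')G(X';X,\bar u(X))].\]
The terms containing $\varphi$ cancel by exchangeability. In the remaining term, write $\chi(X')=\chi(X)+(\chi(X')-\chi(X))$. Since $|\bar u|\le1$, we get
\begin{equation}\label{e:Iupper}
I\lesssim\int_Q|b_t|\dd\mu+\frac{t^2}r\mu(Q).
\end{equation}

To bound $I$ from below, fix $z\in B(y,r)\cap\supp\mu$. Let $(\xi,\upsilon)$ have law $\mu_{z,t}(\mathrm dx)\pi(x,\mathrm du)$. Then $\upsilon$ takes values in the unit ball and has a density $\lesssim\mu(Q)/\mu(B(z,t))\lesssim(r/t)^d$. Define
\[\psi(x'):=\EE\, G(x';\xi,\upsilon),\qquad\Psi(z):=\int\psi\dd\mu_{z,t}.\]
Fix any points $x_0,\dots,x_k$. By Markov's inequality, with probability at least $1/2$ we have $0\le G(x_i;\xi,\upsilon)\le2(k+1)\psi(x_i)$ for all $i$. Moreover,
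\[G(x_i;\xi,\upsilon)-G(x_0;\xi,\upsilon)=\varphi(x_i)-\varphi(x_0)-\upsilon\cdot(x_i-x_0).\]
On that event, therefore, each $\upsilon\cdot(x_i-x_0)$ lies in a deterministic interval of length $2(k+1)(\psi(x_i)+\psi(x_0))$. The projection of $\upsilon$ onto any $k$-dimensional subspace has a density $\lesssim(r/t)^d$. Computing the volume of the parallelepiped cut out by the $k$ intervals gives
\begin{equation}\label{e:slabs}
(t/r)^d\,|(x_1-x_0)\wedge\dots\wedge(x_k-x_0)|\lesssim\prod_{i=1}^k\big(\psi(x_i)+\psi(x_0)\big).
\end{equation}
This is trivial if the points are affinely dependent.

Choose $x_0$ with $\psi(x_0)\le\Psi(z)$ and integrate $x_1,\dots,x_k$ against $\mu_{z,t}$. The right side of \eqref{e:slabs} integrates to at most $(2\Psi(z))^k$. The norm of the wedge product is the product over $i$ of the distance from $x_i$ to the affine hull of $x_0,\dots,x_{i-1}$. Integrating $x_k$ first contributes at least $t\,w(z,t)$. Each of the other integrations contributes at least $ct$, by \eqref{e:spread} and $k-2<d$. Hence
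\[\Psi(z)\gtrsim t\,(t/r)^{d/k}w(z,t)^{1/k}.\]
On the other hand, $\chi=1$ on $B(z,t)$. Fubini's theorem, \eqref{e:regular} and \eqref{e:kernel} give
\[
\int_{B(y,r)}\Psi\dd\mu\lesssim t^{-d}\iint_{|x-x'|<2t}\chi(x)\chi(x')G(x';x,\bar u(x))\,\mu(\mathrm dx)\mu(\mathrm dx')\lesssim I.
\]

Combine these two bounds with \eqref{e:Iupper}, and sum over $y$ in a maximal $r$-separated subset of $\supp\mu$. The balls $B(y,r)$ cover the support and the balls $B(y,3r)$ have bounded overlap. With $\vartheta=t/r$, we obtain a constant $c_1\ge1$ such that
\[
\vartheta^{d/k}J(t)^{1/k}\le c_1\Big(\frac1t\int|b_t|\dd\mu+\vartheta\Big)\qquad\text{for all }\vartheta\in[t,1].
\]
Let $\vartheta_0:=(J(t)/(2c_1)^k)^{1/(k-d)}\le1$. At $\vartheta_0$ the left side equals $2c_1\vartheta_0$. So either $\vartheta_0<t$ or $\vartheta_0\le t^{-1}\int|b_t|\dd\mu$. Finally $J(t)\lesssim\vartheta_0$: for integer $d$ because $k-d=1$, and otherwise because $c\le J(t)\le1$.
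\end{proof}

\section{Main results}\label{s:main}

Let $W\subset\RR^D$ be a convex body. We observe $n$ i.i.d.\ copies $(X_i,Y_i)$ of a pair $(X,Y)\in W\times\RR$, where $X\sim\mu$, $\EE[Y\mid X]=f(X)$ and $\mathrm{Var}(Y\mid X)=\sigma^2\in(0,\infty)$. A tree predicts at $x$ the mean of the responses whose inputs lie in $Z_x^t$, and predicts $0$ if there are none. The forest $\hat f_{\lambda,n,M}$ averages $M$ trees built from i.i.d.\ tessellations that are independent of the data. This is the estimator of \cite{OT}. All statements below hold for both STIT and Poisson hyperplane forests.

For $\beta\in(0,1]$, put $s:=1+\beta$. The class $\Cc^{1,\beta}(L)$ consists of the differentiable functions on $W$ with $|f|\le L$, $|\nabla f|\le L$ and $|\nabla f(x)-\nabla f(y)|\le L|x-y|^\beta$. Define
\[
R_\beta(\lambda,n,M):=\sup_{f\in\Cc^{1,\beta}(L)}\EE[(\hat f_{\lambda,n,M}(X)-f(X))^2],\qquad R_\beta^*(n):=\inf_{\lambda>0,\,M\ge1}R_\beta(\lambda,n,M).
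\]
For $d$-regular $\mu$, we say that the forest is \emph{minimax on $\Cc^{1,\beta}(L)$} if $R^*_\beta(n)=O(n^{-2s/(2s+d)})$.

\begin{remark}
Under Gaussian noise this is the minimax rate for every fixed $d$-regular $\mu$, including when $d$ is not an integer. Indeed, let $h=n^{-1/(2s+d)}$. There are $\asymp h^{-d}$ disjoint smooth bumps of radius $h$ and height $\asymp h^s$ centered on the support. Each has squared $L^2(\mu)$ norm $\asymp1/n$, so Assouad's lemma \cite[Chapter 2]{Tsybakov} gives a lower bound of order $h^{2s}$. For the upper bound, take an $L^2(\mu)$-orthonormal basis $(g_j)$ of the functions that are affine on each cube of a grid of side $h$. It has $O(h^{-d})$ elements. Estimating each coefficient by $n^{-1}\sum_iY_ig_j(X_i)$ gives risk $O(h^{2s}+h^{-d}/n)$.
\end{remark}

The upper bound needs only a covering condition in place of regularity.

\begin{theorem}\label{t:upper}
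Let $d$ be an integer, and suppose that $K_0r^{-d}$ balls of radius $r$ suffice to cover $\supp\mu$ for each $r\le1$. Suppose that \eqref{e:flat} holds on $U$. Then for all $f\in\Cc^{1,\beta}(L)$, $\lambda\ge1$ and $n,M\ge1$,
\[
\EE[(\hat f_{\lambda,n,M}(X)-f(X))^21_{\{X\in U\}}]\le c_{D,\phi}\bigg(\frac{L^2}{\lambda^2M}+\frac{L^2}{\lambda^{2+2\beta}}+\frac{L^2A_0^2}{\lambda^{2+2\gamma}}+\frac{K_0(L^2+\sigma^2)\lambda^d}n\bigg).
\]
\end{theorem}

\begin{corollary}\label{c:upper}
In the setting of Theorem \ref{t:upper}, let $s':=1+\min\{\beta,\gamma\}$. If $\lambda_n\asymp n^{1/(2s'+d)}$ and $M_n\gtrsim\lambda_n^{2s'-2}$, the risk on $U$ is $O(n^{-2s'/(2s'+d)})$. In particular, on a $d$-regular input that is flat of order $\beta$, the forest is minimax on $\Cc^{1,\beta}(L)$.
\end{corollary}

By Example \ref{ex:convex}, the case $\gamma=1$ gives the interior rate of \cite{OT}, and $\gamma=1/2$ gives their unconditional rate. Example \ref{ex:manifold} gives nonlinear and singular supports on which the unconditional risk is minimax for all $s\le2$. We now turn to the converse.

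\begin{theorem}\label{t:lower}
Let $\mu$ be $d$-regular. There is $c>0$ such that for all $\lambda\ge1$ and $n,M\ge1$,
\[
R_\beta(\lambda,n,M)\ge c\min\bigg\{1,\ \frac1{\lambda^2M}+\frac1{\lambda^{2+2\beta}}+\frac{J(1/\lambda)^2}{\lambda^2}+\frac{\lambda^d}n\bigg\}.
\]
For $\lambda\le1$ we have $R_\beta(\lambda,n,M)\ge c$.
\end{theorem}

\begin{corollary}\label{c:lower}
Let $\mu$ be $d$-regular and $\beta\in(0,1]$.
\begin{enumerate}
\item[(i)] If $d$ is not an integer, then $R^*_\beta(n)\asymp n^{-2/(d+2)}$, and a single tree attains this rate.
\item[(ii)] If the forest is minimax on $\Cc^{1,\beta}(L)$, then $d$ is an integer and $J(r)=O(r^\beta)$. For every $\alpha\in(0,\beta)$, the measure $\mu$ is carried by countably many $d$-dimensional $C^{1,\alpha}$ submanifolds.
\item[(iii)] If $\mu$ is flat of order $\gamma$ and $J(r)\gtrsim r^\gamma$ for small $r$, then $R_\beta^*(n)\asymp n^{-2s'/(2s'+d)}$ with $s'=1+\min\{\beta,\gamma\}$.
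\end{enumerate}
\end{corollary}

Part (i) applies to the natural measures on the middle-thirds Cantor set, the Koch curve and the Sierpi\'nski carpet. The next example shows that the dependence on $\gamma$ in Corollary \ref{c:upper} is sharp.

\begin{example}
For $\gamma\in(0,1)$, let $g(u):=\sum_{j\ge0}2^{-j(1+\gamma)}\cos(2^ju)$. Let $\mu$ be normalized length on a simple closed $C^{1,\gamma}$ plane curve that contains an arc of the graph of $g$. Then $\mu$ is flat of order $\gamma$. Choose a Schwartz function $\Phi$ such that $\int\Phi(v)e^{\mathrm i\zeta v}\dd v$ equals $1$ at $\zeta=1$ and vanishes for $\zeta\notin(1/2,2)$. For every $u$ and every affine function $g_0$,
\[\Big|\int(g-g_0)(u+2^{-j}v)\Phi(v)\dd v\Big|=\tfrac12\,2^{-j(1+\gamma)}.\]
If $g_0$ is a best $L^1$ approximation on the range $|v|\le N$, comparison with the tangent line at $u$ gives $|g-g_0|(u+2^{-j}v)\lesssim|2^{-j}v|^{1+\gamma}$ for $|v|\ge N$, uniformly in $N$. For a large fixed $N$, the range $|v|\le N$ therefore carries at least half of the integral. Since $g$ is Lipschitz, it follows that $w(x,r)\gtrsim r^\gamma$ on a subarc. So Corollary \ref{c:lower}(iii) applies, and the forest is minimax exactly when $\beta\le\gamma$.
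\end{example}

The quantity $J$ measures only how far the mass lies from planes. Our last result shows that minimaxity also forces the mass to be spread evenly along them.

\begin{theorem}\label{t:iff}
For a $d$-regular input distribution $\mu$, the following are equivalent.
\begin{enumerate}
\item[(a)] The forest is minimax on $\Cc^{1,\beta}(L)$ for some $\beta\in(0,1]$.
\item[(b)] The dimension $d$ is an integer and $\mu$ is flat of some order $\gamma>0$.
\end{enumerate}
In particular, whether (a) holds does not depend on the directional distribution.
\end{theorem}

\section{Proofs}\label{s:proofs}

Let $\bar f_M(x)$ be the average, over the $M$ tessellations, of the $\mu$-mean of $f$ on the cell of $x$. Let $\tilde f(x):=\EE\bar f_1(x)=\EE[f(X')\mid X=x]$. For a possibly random function $g$, write $\|g\|^2:=\EE\int|g|^2\dd\mu$. As in \cite{AG}, independence of the trees gives
\begin{equation}\label{e:bias}
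\|\bar f_M-f\|^2=\|\tilde f-f\|^2+\frac{\|\bar f_1-\tilde f\|^2}M\ge\max\Big\{\|\tilde f-f\|^2,\ \frac{\|\bar f_1-f\|^2}M\Big\}.
\end{equation}
Let $N_\lambda$ be the number of cells of one tessellation that meet $\supp\mu$. The variance bound of \cite[Section 5.1]{OT} and Jensen's inequality give
\begin{equation}\label{e:variance}
\|\hat f_{\lambda,n,M}-\bar f_M\|^2\le\frac{5\|f\|_\infty^2+2\sigma^2}n\,\EE N_\lambda.
\end{equation}
By Lemma \ref{l:cells}(i), $\EE N_\lambda$ is at most a constant times the number of balls of radius $t$ needed to cover $\supp\mu$.

\subsection{Proof of Theorem \ref{t:upper}}
Split the error as
\[\hat f_{\lambda,n,M}-f=(\hat f_{\lambda,n,M}-\bar f_M)+(\bar f_M-\tilde f)+(\tilde f-f).\]
The first term is bounded by \eqref{e:variance}, with $\EE N_\lambda\lesssim K_0\lambda^d$. The second has squared norm at most $\|\bar f_1-f\|^2/M\le L^2t^2\EE\Delta^2/M$. For the third, Taylor's theorem gives
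\[|\tilde f(x)-f(x)|\le L|b_t(x)|+Lt^s\,\EE\Delta^s.\]
Hence the risk on $U$ is at most a constant times
\begin{equation}\label{e:riskdrift}
\frac{L^2t^2}M+L^2t^{2s}+L^2\int_U|b_t|^2\dd\mu+\frac{K_0(L^2+\sigma^2)\lambda^d}n.
\end{equation}
So far $d$ may be any positive real number. By Lemma \ref{l:driftupper}, Minkowski's inequality and \eqref{e:flat},
\[\Big(\int_U|b_t|^2\dd\mu\Big)^{1/2}\lesssim t\sum_{j\ge0}4^{-j}A_0(2^jt)^\gamma\le2A_0t^{1+\gamma}.\]
This proves the theorem. Substituting $\lambda_n$ and $M_n$ proves Corollary \ref{c:upper}. \qed

\subsection{Proof of Theorem \ref{t:lower}}
Constants may now depend also on $W,L,\sigma$ and $\beta$. Write $R=R_\beta(\lambda,n,M)$ and $\tau=\min\{t,1\}$. We will show that
\begin{equation}\label{e:lowerdrift}
R\gtrsim\min\Big\{1,\ \frac{\tau^2}M+\tau^{2s}+\|b_t\|^2+\frac1{n\tau^d}\Big\}.
\end{equation}
This suffices, because Lemma \ref{l:driftlower} gives $t^2J(t)^2\lesssim t^{2s}+\|b_t\|^2$ for $t\le1$.

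First take $f\equiv L$ and fix $x\in\supp\mu$. Write $\hat f_{\lambda,n,M}(x)=\sum_i\omega_iY_i$. The weights are nonnegative, exchangeable, and depend only on the inputs and the tessellations. The mean squared error at $x$ is
\[L^2\,\EE\Big(1-\sum_i\omega_i\Big)^2+\sigma^2n\,\EE\omega_1^2.\]
If $n\EE\omega_1\le1/2$, this is at least $L^2/4$. Otherwise choose $\Lambda_1$ with $\PP(\Delta\ge\Lambda_1)\le1/4$ and put $Q=B(x,\Lambda_1t)$. The expected total weight of the inputs outside $Q$ is at most $1/4$, so $n\EE[\omega_11_{\{X_1\in Q\}}]\ge1/4$. By Cauchy--Schwarz, $n\EE\omega_1^2\ge1/(16n\mu(Q))\gtrsim1/(n\tau^d)$. Thus $R\gtrsim\min\{1,1/(n\tau^d)\}$.

This proves \eqref{e:lowerdrift} when $n\tau^d\le1$. When $n\tau^d>1$, it shows that the right side of \eqref{e:variance} is $\lesssim R$. By the triangle inequality and \eqref{e:bias},
\begin{equation}\label{e:transfer}
\|\tilde f-f\|^2+M^{-1}\|\bar f_1-f\|^2\lesssim R\qquad\text{for all }f\in\Cc^{1,\beta}(L).
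\end{equation}
By \eqref{e:regular} and \eqref{e:kernel}, for a small constant $c_2>0$,
\begin{equation}\label{e:apart}
\PP(c_2\tau\le|X-X'|\le\tau)\gtrsim1.
\end{equation}
Apply \eqref{e:transfer} to a small fixed multiple of each coordinate function $x^{(j)}$ and sum over $j$. This gives $\|b_t\|^2+(2M)^{-1}\EE|X-X'|^2\lesssim R$, and hence $\|b_t\|^2+\tau^2/M\lesssim R$.

Finally let $g_j(x):=\exp(\mathrm ix^{(j)}/\tau)$. By Cauchy--Schwarz and \eqref{e:apart},
\[
\sum_j\|g_j-\tilde g_j\|\ge\sum_j\mathrm{Re}\int(g_j-\tilde g_j)\overline{g_j}\dd\mu=\sum_j\EE\Big[1-\cos\frac{(X-X')^{(j)}}\tau\Big]\gtrsim1.
\]
The real and imaginary parts of a small fixed multiple of $\tau^sg_j$ belong to $\Cc^{1,\beta}(L)$. So \eqref{e:transfer} gives $\tau^{2s}\lesssim R$, which completes the proof of \eqref{e:lowerdrift}. \qed

\subsection{Proof of Corollary \ref{c:lower}}
If $d$ is not an integer, $J$ is bounded below by \eqref{e:spread}. Theorem \ref{t:lower} then gives $R_\beta^*(n)\gtrsim n^{-2/(d+2)}$. The matching bound for $M=1$ follows from \eqref{e:riskdrift} and $|b_t|\lesssim t$. This proves (i). Part (iii) follows from Corollary \ref{c:upper} and Theorem \ref{t:lower}.

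For (ii), $d$ is an integer by (i). Choose $(\lambda_n,M_n)$ attaining the minimax rate. By \eqref{e:lowerdrift}, for large $n$ we have $\lambda_n\asymp n^{1/(2s+d)}$ and $\|b_{1/\lambda_n}\|\lesssim\lambda_n^{-s}$. Take $n=\lceil2^{j(2s+d)}\rceil$ and $t_j=1/\lambda_n$, replacing finitely many initial terms by $2^{-j}$. We obtain scales $t_j\le1$ with
\begin{equation}\label{e:scales}
t_j\asymp2^{-j},\qquad\int|b_{t_j}|\dd\mu\lesssim2^{-j(1+\beta)},\qquad j\ge0.
\end{equation}
For small $r$, choose $j$ with $r\le t_j\lesssim r$. Regularity gives $w(x,r)\lesssim w(x,t_j)$, so Lemma \ref{l:driftlower} gives $J(r)\lesssim r^\beta$.

If $\alpha<\beta$, then $\sum_j(2^{j\alpha}w(x,2^{-j}))^{1/k}$ is $\mu$-integrable. Hence $r^{-\alpha}w(x,r)$ stays bounded as $r\to0$, for $\mu$-almost every $x$. We now apply the criterion of Del Nin and Idu \cite{DI}: a set of finite $\mathcal H^d$ measure and positive lower density, whose $L^1$ Jones numbers are $O(r^\alpha)$ at almost every point, is covered up to a null set by countably many $d$-dimensional $C^{1,\alpha}$ submanifolds. It applies because a $d$-regular measure is comparable to $\mathcal H^d$ on its support. The case $d=D$ is trivial. \qed

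\subsection{Proof of Theorem \ref{t:iff}}
Corollary \ref{c:upper} shows that (b) implies (a). For the converse we need two lemmas. In both, $d$ is an integer and $(t_i)_{i\ge0}$ satisfies $K_1^{-1}2^{-i}\le t_i\le K_12^{-i}$. The first concerns a measure that lies exactly in a plane.

\begin{lemma}\label{l:fourier}
Let $T$ be a $d$-dimensional linear subspace, and let $p:T\to[0,K_2]$ vanish outside $B(0,2)$. Suppose that the drift of $p\vol_d$ satisfies $\int|b_{t_i}|p\le K_2t_i^2$ for $0\le i\le2l$, where $l$ is a positive integer. Then $p=q+\operatorname{div}F$, where, in $L^2(T)$,
\[\|F\|_2\lesssim2^{-l},\qquad\|q(\cdot+h)-q\|_2\lesssim|h|^{\alpha/2}\quad(h\in T).\]
The exponent $\alpha\in(0,1/2]$ and the constants depend only on $D,\phi,K_1,K_2$.
\end{lemma}

\begin{proof}
Let $\hat p$ be the unitary Fourier transform on $T$. Let $e_0$ be the integral of $|\hat p|^2$ over $|\zeta|\le1$, and for $j\geq1$ let $e_j$ be its integral over $2^{j-1}<|\zeta|\le2^j$. Put $\tilde e_i:=\sum_j2^{-|i-j|}e_j$. We will show that $e_j$ decays geometrically for $j\le l$.

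Write $Z=Z_0\cap T$, let $\xi$ be its centroid, and let $H$ be uniform in $Z$. By Lemma \ref{l:swap}, $\xi\stackrel d=\xi-H$. So $\Sigma:=\EE[\xi\xi^\top]$ equals $\EE\,\mathrm{Cov}(H\mid Z_0)$. By \eqref{e:round}, its eigenvalues on $T$ are bounded below, uniformly in $T$.

\emph{Step 1: a test field.} Fix integers $2\le N\le i\le2l$. Constants in Steps 1 and 2 do not depend on $N$. Put $t=t_i$ and $S^2:=\sum_{j=i-N+1}^ie_j$. Define a real vector field $V$ on $T$ by
\[\hat V(\zeta):=-\mathrm i\,\frac{\zeta}{\zeta\cdot\Sigma\zeta}\,\hat p(\zeta)\,1_{\{2^{i-N}<|\zeta|\le2^i\}}.\]
Then $\|V\|_2\lesssim2^NtS$ and $\|\nabla V\|_2\lesssim S$. Since $|b_t|p\lesssim t$, the hypothesis gives $\|b_tp\|_2\lesssim t^{3/2}$. Therefore
\begin{equation}\label{e:test}
\Big|\int b_t\cdot V\,p\Big|\lesssim t^2\,2^{N-i/2}S.
\end{equation}

Consider a cell $C$ of $t\Pc\cap T$ of positive mass, with centroid $z$ and $p$-barycenter $m$. Since $\int_C(m-x)p(x)\dd x=0$,
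\[
\int_C(m-x)\cdot V(x)p(x)\dd x=\int_C(z-x)\cdot(V(x)-V(z))p(x)\dd x+(m-z)\cdot\int_C(V-V(z))p.
\]
Summing over cells and taking expectations, write this as $\int b_t\cdot V\,p=I_1+I_2$. By stationarity,
\[I_1=\int p(x)\,\EE[t\xi\cdot(V(x)-V(x+t\xi))]\dd x.\]
Now $\EE[t\xi(1-e^{\mathrm it\zeta\cdot\xi})]=-\mathrm it^2\Sigma\zeta+O(t^3|\zeta|^2)$, so Plancherel's theorem gives
\begin{equation}\label{e:I1}
I_1=-t^2S^2+O(t^2\tilde e_i).
\end{equation}

\emph{Step 2: the nonlinear term.} Let $\ell(C):=\vol_d(C)^{-1}\int_C(y-z)p(y)\dd y$, so that $(m-z)\int_Cp=\vol_d(C)\ell(C)$. Then
\[
|I_2|\le\EE\int|\ell(x+tZ)|\;t\Delta\sup_{|y-x|\le t\Delta}|\nabla V(y)|\dd x.
\]
Since $V$ has spectrum in $\{|\zeta|\le2^i\}$, we have $\nabla V=\Phi_i*\nabla V$, where $\Phi_i=2^{id}\Phi(2^i\cdot)$ for a fixed Schwartz function $\Phi$. Thus $|\nabla V|^2\lesssim|\Phi_i|*|\nabla V|^2$, and
\[\int\sup_{|y-x|\le t\Delta}|\nabla V(y)|^2\dd x\lesssim(1+\Delta)^dS^2.\]
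For fixed $Z$, the map $x\mapsto\ell(x+tZ)$ is a convolution with $p$. With $g_Z(y):=(y-\xi)1_Z(y)/\vol_d(Z)$,
\[
\EE\int|\ell(x+tZ)|^2\dd x=t^2\int|\hat p(\zeta)|^2\,\Theta(t\zeta)\dd\zeta,\qquad\Theta(\zeta):=\EE\Big|\int g_Z(y)e^{\mathrm i\zeta\cdot y}\dd y\Big|^2.
\]
As $\int g_Z=0$, we have $\Theta(\zeta)\le|\zeta|^2\EE\Delta^4$. A shift by $h=\pi\zeta/|\zeta|^2$ changes the sign of the exponential. So the inner integral is bounded both by $\Delta$ and by $\|g_Z(\cdot+h)-g_Z\|_1$, and
\[
\Theta(\zeta)\le|h|\,\EE\Delta+\EE\big[\Delta^2(1_{\{H+h\notin Z_0\}}+1_{\{H-h\notin Z_0\}})\big]\lesssim|\zeta|^{-1}
\]
by Lemmas \ref{l:swap} and \ref{l:cells}(ii). Hence $\Theta(\zeta)\lesssim\min\{|\zeta|,|\zeta|^{-1}\}$, and Cauchy--Schwarz gives $|I_2|\lesssim t^2\tilde e_i^{1/2}S$. Combining this with \eqref{e:test} and \eqref{e:I1}, we find $c_3\geq 1$, independent of $N$, such that
\begin{equation}\label{e:window}
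\sum_{j=i-N+1}^ie_j\le c_3(4^N2^{-i}+\tilde e_i),\qquad N\le i\le2l.
\end{equation}

\emph{Step 3: summing over scales.} Fix an integer $N\ge24c_3$ and put $\alpha=1/N$. For $0\le j_0\le l$, let $\pi_j:=2^{-\alpha|j-j_0|}$ and $E:=\sum_j\pi_je_j<\infty$. Multiply \eqref{e:window} by $\pi_i$ and sum over $i$. Each $j\in[N,2l-N]$ occurs on the left $N$ times, each time with weight at least $\pi_j/2$. Every other $j$ has $\pi_j\le2^{1-\alpha j_0}$. On the right, $\sum_i\pi_i2^{-|i-j|}\le6\pi_j$ and $\sum_i\pi_i2^{-i}\le4\cdot2^{-\alpha j_0}$. Therefore
\[\frac N2\big(E-2^{1-\alpha j_0}\|p\|_2^2\big)\le c_34^{N+1}2^{-\alpha j_0}+6c_3E.\]
Since $6c_3\le N/4$, we conclude that $e_{j_0}\le E\lesssim2^{-\alpha j_0}$.

Take $\hat q=\hat p\,1_{\{|\zeta|\le2^l\}}$ and $\hat F=-\mathrm i\zeta|\zeta|^{-2}\hat p\,1_{\{|\zeta|>2^l\}}$. Then $\|F\|_2\le2^{-l}\|p\|_2$ and
\[\|q(\cdot+h)-q\|_2^2\lesssim\sum_{j\le l}\min\{1,4^j|h|^2\}2^{-\alpha j}\lesssim|h|^\alpha.\qedhere\]
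\end{proof}

The second lemma transfers this conclusion to a measure that lies close to a plane.

\begin{lemma}\label{l:local}
Let $\mu$ be a finite measure satisfying \eqref{e:regular}. Let $0<r\le1/8$ and $\delta=r^{12}$. Suppose that
\begin{enumerate}
\item[(i)] $\supp\mu\cap B(0,1)\subset T^\delta$ for a $d$-dimensional linear subspace $T$;
\item[(ii)] $\int_{B(0,1)}|b_{t_i}|\dd\mu\le\delta$ for all $i\ge0$.
\end{enumerate}
Then $\int_{B(0,1/2)}a(x,r)^2\mu(\mathrm dx)\lesssim r^{\alpha/2}$, where $\alpha\in(0,1/2]$ and the constant depend only on $D,\phi,K,K_1$.
\end{lemma}

\begin{proof}
Let $\mu_1$ be the restriction of $\mu$ to $B(0,1)$, and let $P_T$ be the orthogonal projection onto $T$. Move each point $x$ to $y=P_Tx+\delta v$, with $v$ uniform in the unit ball of $T$. This defines a coupling $\Gamma$ of $\mu_1$ with a measure $\mu_2=p\vol_d$ on $T\cap B(0,2)$, under which $|x-y|\le2\delta$. By (i) and \eqref{e:regular}, $p\lesssim1$. Let $b^1_t$ and $b_t^2$ be the drifts of $\mu_1$ and $\mu_2$.

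The barycenters of $Z^t_x$ under $\mu$ and $\mu_1$ agree unless the cell leaves $B(0,1)$. So $|b_t^1(x)-b_t(x)|\le\EE[t\Delta1_{\{t\Delta\ge1-|x|\}}]$. The coupling and the bound on $p$ give $\mu_1\{|x|\ge1-u\}\lesssim u+\delta$ for $u>0$. Hence, for $t=t_i$,
\[\int|b_t^1|\dd\mu_1\lesssim\delta+t(t+\delta).\]
For a cell $C$ with $\Gamma(C\times C)>0$, the integral of $x-m_{\mu_1}(C)$ against $\Gamma$ over $C\times\RR^D$ vanishes. Its integral over $C\times C$ therefore has norm at most $4\Gamma(C\times C^c)$. Arguing in the same way for $y$ gives
\[
\Gamma(C\times C)\,|m_{\mu_1}(C)-m_{\mu_2}(C)|\le2\delta\,\Gamma(C\times C)+4\Gamma(C\times C^c)+4\Gamma(C^c\times C).
\]
Summing over cells and adding the separated pairs, we get
\[\int|m_{\mu_1}(Z_x^t)-m_{\mu_2}(Z_y^t)|\dd\Gamma\lesssim\delta+\Gamma\{Z_x^t\ne Z_y^t\}.\]
The last term has expectation $\lesssim\delta/t$ by Lemma \ref{l:cells}(ii). Thus $\int|b^2_{t_i}|p\lesssim t_i^2+\delta/t_i$, which is $\lesssim t_i^2$ whenever $2^{-i}\ge r^4$. So Lemma \ref{l:fourier} applies with $l=\lfloor\log_2r^{-2}\rfloor$. It gives $p=q+\operatorname{div}F$ with $\|F\|_2\lesssim r^2$.

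Fix $x\in\supp\mu\cap B(0,1/2)$. Let $Q_x:=T\cap B(P_Tx,2r)$, let $\theta$ be the mean of $q$ on $Q_x$, and set
\[\eta(x):=\frac\delta r+r^{-d}\int_{Q_x}\Big(\frac{|F|}r+|q-\theta|\Big).\]
Let $\ee\le1$, and let $g:\RR^D\to[0,1]$ be $1/(\ee r)$-Lipschitz and vanish outside $B(x,2r)$. The function $g_1(y):=g(y+x-P_Tx)$ on $T$ vanishes outside $Q_x$. The coupling gives
\[\Big|\int g\dd\mu-\int g_1p\Big|\le\frac{3\delta}{\ee r}\,\mu(B(x,3r)).\]
Substituting $p=\theta+(q-\theta)+\operatorname{div}F$ and integrating by parts,
\begin{equation}\label{e:BL}
\Big|\int g\dd\mu-\theta\int_{x+T}g\Big|\lesssim\frac{\eta(x)r^d}\ee.
\end{equation}
Take $\ee=1$ and $g=1$ on $B(x,r)$. The lower bound in \eqref{e:regular} shows that $\theta\gtrsim1$ whenever $\eta(x)$ is below a small constant. Next take $g=(1-\dist(\cdot,A)/(\ee r))_+$ for a compact $A\subset B(x,r)$. Then \eqref{e:BL} gives \eqref{e:prokhorov}, with $\ee$ a constant multiple of $\eta(x)^{1/2}$. Hence $a(x,r)^2\lesssim\eta(x)$. This bound is trivial when $\eta(x)$ is not small.

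Each $Q_x$ lies in $B(0,1)$, and each $y\in T$ satisfies $\mu\{x\in B(0,1/2):y\in Q_x\}\lesssim r^d$. By Fubini's theorem and Cauchy--Schwarz,
\[
\int_{B(0,1/2)}\eta\dd\mu\lesssim\frac\delta r+\frac{\|F\|_2}r+\sup_{|h|\le4r}\|q(\cdot+h)-q\|_2\lesssim r^{\alpha/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}]
Assume (a). By Corollary \ref{c:lower} and its proof, $d$ is an integer, $J(u)\lesssim u^\beta$, and there are scales satisfying \eqref{e:scales}. Put $\kappa:=\beta/(24(d+1))$. Given a small $h>0$, choose $\rho=2^{-j}\asymp h^{1/(1+\kappa)}$, and set
\[r:=h/\rho\asymp\rho^\kappa,\qquad\delta:=r^{12}\asymp\rho^{\beta/(2d+2)}.\]
For a small constant $c_4$, call $y\in\supp\mu$ \emph{good} if
\[
w(y,2\rho)<c_4\delta^{d+1}\qquad\text{and}\qquad\rho^{-d-1}\sum_{i\ge0}\int_{B(y,\rho)}|b_{t_{j+i}}|\dd\mu\le\delta.
\]
By Markov's inequality, the first condition fails on a set of mass $\lesssim J(2\rho)^{1/(d+1)}/\delta\lesssim\delta$. By Fubini's theorem and \eqref{e:scales}, the second fails on a set of mass $\lesssim\rho^\beta/\delta\lesssim\delta$.

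Let $y$ be good, and let $T_0$ be a $d$-plane witnessing the first condition. Suppose some $z\in\supp\mu\cap B(y,\rho)$ were farther than $\delta\rho/2$ from $T_0$. Then the ball $B(z,\delta\rho/4)$ would contribute $\gtrsim\delta^{d+1}$ to the normalized mean distance from $T_0$, which is impossible for small $c_4$. So all these points, including $y$, are within $\delta\rho/2$ of $T_0$. They are therefore within $\delta\rho$ of the parallel plane through $y$.

It follows that the rescaled measure $A\mapsto\rho^{-d}\mu(y+\rho A)$ satisfies the hypotheses of Lemma \ref{l:local}, with scales $t_{j+i}/\rho$ and with $K,K_1$ independent of $y$ and $h$. Hence
\[\rho^{-d}\int_{B(y,\rho/2)}a(x,h)^2\mu(\mathrm dx)\lesssim r^{\alpha/2}.\]
If $y$ is not good, the left side is $\lesssim1$. Integrating over $y$ and using \eqref{e:regular}, we obtain
\[\int a(x,h)^2\mu(\mathrm dx)\lesssim r^{\alpha/2}+\delta\lesssim h^{\alpha\kappa/(2+2\kappa)}.\]
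Since $a\le1$, the bound extends to all $h>0$. This proves (b).
\end{proof}

\section{Discussion and Future Work}\label{s:discussion}

For random tessellation forests, low dimension of the input is enough for minimax rates up to smoothness one. Beyond that, a regular input must also be flat at a polynomial rate, whatever fixed distribution of split directions is used. Three questions remain.

First, Theorem \ref{t:iff} does not identify the largest admissible $\beta$ for a general input. Our sufficient condition is $a(\cdot,r)=O(r^\beta)$ in $L^2(\mu)$. Our necessary condition with the same exponent concerns $w(\cdot,r)$ in $L^{1/(d+1)}(\mu)$. They give the exact rate in the situation of Corollary \ref{c:lower}(iii), but they weigh small singular sets differently, and the order of flatness produced by Theorem \ref{t:iff} is not sharp.

Second, the lower bounds assume Ahlfors regularity, and we have not tracked the dependence of the constants on $D$. Mixtures of components of different dimensions would be a natural next case.

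Third, the directional distribution is fixed as $n$ grows. On the product of a Cantor set and an interval, cells that become elongated along the interval may recover part of the gain from averaging. It would be useful to know the best rate attainable in this way.

\end{document}
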